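\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remarks}[theorem]{Remarks}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{\bf\Large Blackwell Prediction for Categorical Data:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Lerche's theorem that the generalized Blackwell
algorithm converges almost surely for every sequence of categorical data.
It uses one reflection and the increments of the triangular numbers, and needs
no approachability or martingale theorem. It also yields a mean square
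bound which does not depend on the number of categories.
\end{abstract}

\section{Introduction and Background}\label{sec:1}

Suppose that the terms of an arbitrary sequence $x_1,x_2,\dots$ in
$D=\{0,\dots,d-1\}$, $d\ge2$, are revealed one at a time, and that before seeing
$x_n$ we make a random guess $Y_n\in D$. Write $\overline x_n$ for the vector of
the relative frequencies of the categories among $x_1,\dots,x_n$, and
$\overline\gamma_n$ for the proportion of correct guesses up to time $n$. Always
naming the most frequent category would have achieved the proportion
$\max_l\overline x_n^{(l)}$. One wants to do at least as well in the limit.

For $d=2$ this is achieved by an algorithm of Blackwell, whose convergence follows
from his approachability theorem \cite{Blackwell}; see also Robbins and Siegmund
\cite{RS}. Lerche and Sarkar \cite{LS} considered three categories. Building on
this and on a thesis of Sandvoss, Lerche \cite{Lerche} defined an algorithm for
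every $d$ by a geometric construction in a prism, and proved that it converges.
His proof computes nearest points of the target set, establishes orthogonality
relations in a series of lemmas, and then applies Blackwell's theorem.

We prove the same theorem for the same algorithm from two observations. First,
reflecting the prism in its base shows that the algorithm chooses each category
with probability proportional to the positive part of an integer: the number of
its occurrences minus the number of correct guesses. Second, the sum of the
triangular numbers of these integers grows in the mean by at most one per step.

The first observation identifies Lerche's algorithm as a case of the \emph{regret
matching} of Hart and Mas-Colell \cite[Theorem~B]{HM}, which is the closest earlier
work. We have not found this identification in the literature. Given it, one could
quote their result, but that again rests on Blackwell's theorem. The simplest direct
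treatment of regret matching known to us uses the sum of the squared positive
parts as a potential; see \cite[Chapters 2 and 4]{CL}, \cite[Section 1.1]{Perchet}
and, for a recent account, \cite[Section 3.1]{SP}. It takes a projection or Taylor
inequality, an orthogonality relation for the linear term, and a bound of order $d$
for the remainder. A supermartingale or concentration theorem then gives almost
sure convergence.

The idea of a quadratic potential whose leading increment has mean at most zero is
Blackwell's, and we keep it. The simplification is that the increments of triangular
numbers can be read off exactly, so the expansion and its remainder are not
needed. With the remainder the dependence on $d$ disappears too. (For a different
algorithm, bounds free of $d$ are known from Kwon and Perchet \cite{KP}.)
In place of a martingale theorem we pass through the square numbers, as in
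Rajchman's classical proof of the strong law \cite[Section 5.1]{Chung}.

Section~\ref{sec:2} recalls the algorithm and computes its randomisation
probabilities. Section~\ref{sec:3} contains the theorem and its proof.
No result from the references is used in the proofs.

Our notation follows \cite{Lerche}. Components of a vector carry superscripts,
$e_0,\dots,e_{d-1}$ is the standard basis of $\R^d$, and $\one_d=(1,\dots,1)$.
The affine hull of a set $B$ is $A(B)$, and $\dist$ is the Euclidean distance. We put
$a^+=\max(a,0)$, componentwise for vectors.

\section{The \boldmath$d$-Dimensional Prediction Procedure}\label{sec:2}

\subsection{The Prediction Prism and its Mirror Image}

Let $\Sigma_{d-1}$ be the set of probability vectors in $\R^d$. The prism and the
target set are
\begin{align*}
V_d&=\{q+\gamma\one_d\mid q\in\Sigma_{d-1},\ 0\le\gamma\le1\},\\
\mathcal S_d&=\{q+\gamma\one_d\mid q\in\Sigma_{d-1},\ \max\nolimits_l q^{(l)}\le\gamma\le1\},
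\end{align*}
and the state at time $n$ is $v_n=\overline x_n+\overline\gamma_n\one_d\in V_d$.

Each $v\in\R^d$ can be written in exactly one way as $v=q+\gamma\one_d$ with $q$ in
the base plane $H=\{q\mid\sum_l q^{(l)}=1\}$. The reflection in $H$ is the affine
bijection
\[
r(q+\gamma\one_d)=q-\gamma\one_d .
\]
It fixes every point of $H$ and maps $s=\frac2d\one_d$ to $0$. A point $v\in V_d$
belongs to $\mathcal S_d$ if and only if $r(v)^+=0$.

The prism is cut by the hyperplanes $E_l=A(\{e_l+\one_d\}\cup\{e_k\mid k\ne l\})$,
$l\in D$. The $d$ points spanning $E_l$ all satisfy $\gamma=q^{(l)}$, so this is the
equation of $E_l$. Hence $v$ lies below or in $E_l$ exactly when
$r(v)^{(l)}=q^{(l)}-\gamma\ge0$.

\subsection{The Randomisation Rule}

\begin{definition}[Generalized Blackwell algorithm \cite{Lerche}]\label{def:1}
Given the past, $Y_{n+1}$ is drawn from the following distribution $p$ on $D$.
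Put $v=v_n$ and $I=\{l\in D\mid v\text{ lies below or in }E_l\}$.

\smallskip\noindent
\textbf{Case 1:} If $v\notin\mathcal S_d$, then $p$ is the common point of
\[
A_1=A(\{s,v\}\cup\{e_l\mid l\notin I\})\qquad\text{and}\qquad
A_2=A(\{e_l\mid l\in I\}).
\]
\textbf{Case 2:} If $v\in\mathcal S_d$, then $p$ is arbitrary.

\smallskip\noindent
The distribution of $Y_1$ is also arbitrary.
\end{definition}

\begin{lemma}\label{lem:1}
In Case 1, $A_1\cap A_2$ consists of one point, the probability vector proportional
to $r(v)^+$.
\end{lemma}

\begin{proof}
Since $r$ is a bijection fixing $A_2$ pointwise, $A_1\cap A_2=r(A_1)\cap A_2$.
Since $r(s)=0$, the set $r(A_1)$ is the linear span of $r(v)$ and the $e_l$ with
$l\notin I$. As $I=\{l\mid r(v)^{(l)}\ge0\}$, the vectors of this span which vanish
outside $I$ are precisely the multiples of $r(v)^+$. Because $r(v)^+\neq0$, exactly
one of these has component sum $1$.
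\end{proof}

\begin{Remarks}\leavevmode
\begin{enumerate}[1)]
\item In Case 2, \cite{Lerche} takes the uniform distribution on
$\{l\mid v\in E_l\}$. Definition~\ref{def:1} includes this choice.
\item In \cite[Definition 2.1]{Lerche} the condition $l\in I$ is printed as
$\langle v-n_l,n_l\rangle\le0$, where $n_l=\frac2d\one_d-e_l$ is the normal of $E_l$.
We have used its geometric meaning, as does the proof of Fact~1 in that paper. The
formula expressing this meaning is $\langle v-s,n_l\rangle=\gamma-q^{(l)}\le0$.
Nothing is lost by the correction. Taken literally, the printed condition is
$r(v)^{(l)}\ge\frac2d-1$ and defines a set $I'\supseteq I$. By the argument above,
$p$ would be a multiple of $\sum_{l\in I'}r(v)^{(l)}e_l$. If $I'\ne I$, this vector
has components of both signs. So the literal reading gives either the same
probability vector or none.
\end{enumerate}
\end{Remarks}

\section{The Convergence Result}\label{sec:3}

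\subsection{Main Result}

Let $M_n=n\,(\max_l\overline x_n^{(l)}-\overline\gamma_n)^+$. This is the number of
correct guesses by which the algorithm trails the best constant guess.

\begin{theorem}\label{theo:1}
For every $d\ge2$ and every sequence $x_1,x_2,\dots$ in $D$, the generalized
Blackwell algorithm satisfies
\[
\dist(v_n,\mathcal S_d)\to0\quad\text{almost surely as }n\to\infty .
\]
Moreover $\E M_n^2\le2n$ for all $n$.
\end{theorem}

The first assertion is Theorem 3.1 of \cite{Lerche}. Both will follow from an
estimate for a single guess.

\subsection{A Lemma on Triangular Numbers}

For $j\in\Z$ let $T(j)=1+2+\dots+j$ if $j\ge1$, and $T(j)=0$ otherwise. Then
\begin{equation}\label{eq:T}
T(j)-T(j-1)=j^+\qquad\text{for all }j\in\Z .
\end{equation}
For $R\in\Z^d$ put $\Phi(R)=\sum_{l\in D}T(R^{(l)})$.

\begin{lemma}\label{lem:2}
Let $R\in\Z^d$ and $p\in\Sigma_{d-1}$ satisfy $R^+=\tau p$ for some $\tau\ge0$.
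If $Y$ has distribution $p$, then for every $k\in D$
\[
\E\,\Phi\bigl(R+e_k-1_{\{Y=k\}}\one_d\bigr)\le\Phi(R)+1 .
\]
\end{lemma}

\begin{proof}
Put $\alpha=p^{(k)}$ and use \eqref{eq:T}. If $Y\ne k$, component $k$ rises by one
and the others stay, so $\Phi$ gains $(R^{(k)}+1)^+\le\tau\alpha+1$. If $Y=k$,
component $k$ stays and the others fall by one, so $\Phi$ loses
$\sum_{l\ne k}(R^{(l)})^+=\tau(1-\alpha)$. The mean change is therefore at most
\[
(1-\alpha)(\tau\alpha+1)-\alpha\tau(1-\alpha)=1-\alpha\le1.\qedhere
\]
\end{proof}

\subsection{Proof of the Main Result}

Let $R_0=0$ and $R_n=n\,r(v_n)=n\overline x_n-n\overline\gamma_n\one_d\in\Z^d$. Then
$M_n=\max_l(R_n^{(l)})^+$ and
\begin{equation}\label{eq:R}
R_{n+1}=R_n+e_{x_{n+1}}-1_{\{Y_{n+1}=x_{n+1}\}}\one_d .
\end{equation}
The point $v_n+\frac{M_n}{n}\one_d$ lies in $\mathcal S_d$, so
$\dist(v_n,\mathcal S_d)\le\sqrt d\,M_n/n$. Thus two facts remain to be shown.

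\medskip\noindent
\textbf{Fact 1}\quad $\E M_n^2\le2n$.

\smallskip\noindent
\textbf{Fact 2}\quad $M_n/n\to0$ almost surely.

\begin{proof}[Proof of Fact 1]
Given the past, the distribution $p$ of $Y_{n+1}$ satisfies $R_n^+=\tau p$ for some
$\tau\ge0$. In Case~1 this is Lemma~\ref{lem:1}; in Case~2 and for $n=0$ it holds
with $\tau=0$. By \eqref{eq:R} and Lemma~\ref{lem:2},
$\E\Phi(R_{n+1})\le\E\Phi(R_n)+1$, and hence $\E\Phi(R_n)\le n$. Finally,
$M_n^2\le2T(M_n)\le2\Phi(R_n)$.
\end{proof}

\begin{proof}[Proof of Fact 2]
By Fact 1,
\[
\E\sum_{m=1}^\infty\Bigl(\frac{M_{m^2}}{m^2}\Bigr)^2\le\sum_{m=1}^\infty\frac2{m^2}<\infty .
\]
So the random series is almost surely finite, and $M_{m^2}/m^2\to0$ almost surely.
By \eqref{eq:R}, $M_n$ rises by at most one per step. For $m^2\le n\le m^2+2m$ it
follows that
\[
0\le\frac{M_n}n\le\frac{M_{m^2}}{m^2}+\frac2m ,
\]
and the right side tends to $0$ almost surely.
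\end{proof}

This completes the proof of Theorem~\ref{theo:1}.

\begin{Remarks}\leavevmode
\begin{enumerate}[1)]
\item The outcome $x_{n+1}$ may be random and may depend on the past, provided that
it is conditionally independent of $Y_{n+1}$ given the past. In the proof of Fact~1
one then conditions on $x_{n+1}$ as well.

\item Since $2T(j)=(j^+)^2+j^+$, the function $2\Phi$ is the usual quadratic
potential plus the sum of the positive parts. The added term pays for the up to
$d-1$ simultaneous decrements of a correct guess out of earlier increments. Such
bookkeeping is familiar from the frequency counters of Misra and Gries \cite{MG}.

\item No constant smaller than $2$ works in Fact~1 for all $d$. To see this let
$m\ge2$, $d=m+1$, $n=m+\lfloor m^{2/3}\rfloor$ and $Y_1=0$, and take the sequence
$1,2,\dots,m,1,1,1,\dots$ By Lemma~\ref{lem:1} the first $m$ guesses are wrong, so
$R_m=e_1+\dots+e_m$. For $j\le n-m$, the next $j$ guesses are all wrong with
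probability
\[
\prod_{i=1}^j\Bigl(1+\frac{i}{m-1}\Bigr)^{-1}\ge\exp\Bigl(-\frac{j(j+1)}{2(m-1)}\Bigr).
\]
On this event $M_n>j$, since component $1$ cannot fall while $1$ is observed.
Taking $j=\lceil t\sqrt n\,\rceil$ gives
$\liminf_{m\to\infty}P(M_n>t\sqrt n)\ge e^{-t^2/2}$ for each $t>0$. By Fatou's lemma,
\[
\liminf_{m\to\infty}\frac{\E M_n^2}{n}\ge\int_0^\infty2t\,e^{-t^2/2}\,dt=2 .
\]
\end{enumerate}
\end{Remarks}

\end{document}
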